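\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{prop}{Proposition}

\newcommand{\example}{{\it Example: }}
\newcommand{\remarkr}{{\it Remark: }}
\newcommand{\Problem}{{\it Problem: }}
\newcommand{\claim}{{\it Claim: }}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[The Low Rank Approximation Flow]
{An Elementary Proof of Almost Global Convergence \\
for the Low Rank Approximation Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{singular values, gradient flow, Eckart-Young theorem,
nuclear norm, basin of attraction}

\maketitle

\section*{Abstract}

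Let $A$ be a real $m\times n$ matrix with distinct positive singular
values.
\smallskip

\Problem Among the matrices of rank $k$, locate the one nearest to $A$
in the Frobenius norm.
\smallskip

Driessel(2007) asserted that the equation
$X'=(A-X)X^TX+XX^T(A-X)$ has exactly one stable equilibrium of rank $k$,
that this equilibrium solves the problem, and that it attracts almost
every matrix of rank $k$. We give a short proof which uses no invariant
manifold theory. A single dimension count disposes of all the unwanted
limits, including the limits of rank less than $k$, which the original
argument does not treat. The count also reveals the one case in which
the assertion needs a correction, namely $k=m=n$, and we settle that
case as well.

\section*{Table of Contents}

\begin{itemize}
\item Introduction
\item Setting Up the Equation and Its Coordinates
\item Properties of the Convergent Solutions
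\item Acknowledgements
\item Appendix: The Nuclear Norm
\item References
\end{itemize}

\section{Introduction}

Give $\real^{m\times n}$ the Frobenius inner product
$\langle X,Y\rangle:=\Trace(XY^T)$ and its norm $\|\cdot\|$. For
$1\le k\le\min(m,n)$, the matrices of rank $k$ form a manifold
$\Rank(k)$ of dimension
$$
d:=k(m+n-k).
$$
The words ``null'' and ``almost every'' refer to the volume on this
manifold, that is, to $d$-dimensional Hausdorff measure.

\smallskip
\Problem {\bf Low rank approximation.} Minimize
$f_A(X):=\frac12\|A-X\|^2$ over $\Rank(k)$.
\smallskip

We assume throughout that $A$ has distinct positive singular values.
Let $A_k$ be the matrix obtained from a singular value decomposition of
$A$ by keeping only the $k$ largest singular values. The answer to the
problem is classical; see Eckart and Young(1936).

\begin{prop}\label{EY}
The matrix $A_k$ is the unique minimizer of $f_A$ on $\Rank(k)$.
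\end{prop}

We do not use this result. It will come out of our study of the
differential equation
\begin{equation*}
X'=F_A(X):=(A-X)X^TX+XX^T(A-X), \tag{*}
\end{equation*}
which goes back to Helmke and Moore(1994) and Helmke and Shayman(1995).
The main result of Driessel(2007) says that the equilibria of (*) are
finite in number, that $A_k$ is the only stable one on $\Rank(k)$, that
every solution converges, and that almost every solution of rank $k$
converges to $A_k$. We prove it as Proposition~\ref{main}.

Driessel classifies the equilibria of rank $k$ and infers the last
assertion from that classification. The usual justification of such an
inference is the stable manifold theorem. Here it is not enough, because
$\Rank(k)$ is not closed. A solution can tend to $A_r$ with $r<k$, and
the linearization at $A_r$ has no positive eigenvalue.

\smallskip
\remarkr This can really happen. For $m=n=k=1$ and $A=a>0$ the equation
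is $x'=2x^2(a-x)$, and every negative solution tends to $0$. We shall
see that $k=m=n$ is the only exception to the assertion. It does not
arise when $k<\rank A$, which is the hypothesis in Driessel's statement
of the Eckart-Young theorem.
\smallskip

Similar questions have been studied for other flows. Helmke, Prechtel
and Shayman(1993) describe the phase portraits of Riccati-like flows on
symmetric matrices of fixed rank. Feppon and Lermusiaux(2018) state
almost global convergence for the orthogonally projected gradient of
$f_A$, with a reference to Morse theory. For linear networks, Bah,
Rauhut, Terstiege and Westdickenberg(2022) use the avoidance of strict
saddles to get convergence to a minimizer of some rank, which they
determine in the case of two layers. Hou, Li and Zhang(2021) rescale a
flow on semidefinite matrices in order to exclude limits whose rank
drops by one. Achour, Hryniewicz and Westdickenberg(2025) treat a class
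of degenerate saddles by a blow-up followed by the center-stable
manifold theorem. We know of no earlier treatment of the lower rank
limits of (*) that establishes the assertion above.

Our proof needs no stable or center manifolds, no rescaling and no
geometry of group orbits. It rests on one observation: the nonnegative
quantity
$$
\Trace Y+(\text{sum of the singular values of }Y)
$$
is essentially nondecreasing on the part $Y$ of a solution that is
collapsing to zero. So that part must be essentially negative
semidefinite, and there are too few such matrices to account for a set
of positive measure.

{\it Contents summary:} In the section ``Setting up the equation and its
coordinates'' we find the equilibria, prove convergence and linearize.
Its two propositions cover the ground of the original proof. In the
section ``Properties of the convergent solutions'' we make the
observation above precise and count dimensions. The reader needs the
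singular value decomposition, a first course in differential equations
(for example Hirsch and Smale(1974)) and the definition of a null set.

\section{Setting up the equation and its coordinates}

Equation (*) keeps its form when $A$ and $X$ are both transposed, or
both multiplied on either side by an orthogonal matrix. So we may assume
$$
m\ge n,\qquad A=\diag(\sigma_1>\dots>\sigma_n>0).
$$
For $I\subseteq\{1,\dots,n\}$, let $A_I$ be $A$ with $\sigma_i$ replaced
by $0$ for all $i\notin I$. Thus $A_k=A_{\{1,\dots,k\}}$, and we put
$A_0:=0$.

\begin{prop}\label{conv}{\bf Descent and convergence.}
The equilibria of (*) are the $2^n$ matrices $A_I$. Every solution
exists for all $t\ge0$, has constant rank and converges to an
equilibrium. Away from the equilibria, $f_A$ strictly decreases along
solutions.
\end{prop}

\begin{proof}
Put $M:=(A-X)X^T$ and $N:=X^T(A-X)$. Then
$$
X'=MX+XN,\qquad f_A(X)'=-\|M\|^2-\|N\|^2 .
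$$
By the second equation, solutions are bounded for $t\ge0$ and hence
exist for all such $t$. By the first, $X(t)=G(t)X(0)H(t)$, where $G$ and
$H$ are the invertible solutions of $G'=MG$ and $H'=HN$ that start at
the identity. So the rank is constant.

Suppose that $M$ and $N$ vanish at $X$, and let $\Pi$ be the orthogonal
projection onto the row space of $X$. From $M=0$ we get $X=A\Pi$. From
$N=0$ we then get $A^TA\Pi=X^TX$, a symmetric matrix. Hence $\Pi$
commutes with $A^TA=\diag(\sigma_1^2,\dots,\sigma_n^2)$. So $\Pi$ is
diagonal and $X$ is some $A_I$. Conversely, $M$ and $N$ vanish at each
$A_I$.

Finally, the $\omega$-limit set of a bounded solution is nonempty,
connected and invariant, and $f_A$ is constant on it. It therefore lies
in the finite set $\{A_I\}$ and is a single point.
\end{proof}

From now on we append $m-n$ zero columns to every matrix in
$\real^{m\times n}$. This changes neither the equation nor ranks nor
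norms, and it lets us speak of traces and symmetry. Fix an equilibrium
$E:=A_I$ and put
$$
r:=|I|,\qquad B:=A-E .
$$
Both $E$ and $B$ are diagonal and positive semidefinite, and $BE=0$. Let
$\cY\subseteq\real^{m\times n}$ consist of the matrices whose rows and
columns with index in $I$ vanish. Its orthogonal complement $\cZ$ in
$\real^{m\times n}$ has dimension $r(m+n-r)$.

\begin{prop}\label{lin}{\bf Linearization.}
The derivative $L$ of $F_A$ at $E$ is self-adjoint and has kernel $\cY$.
The number $p$ of its positive eigenvalues is zero if and only if
$E=A_r$.
\end{prop}

\begin{proof}
We have $LH=BH^TE+EH^TB-HE^2-E^2H$. If $e_i$ and $b_i$ are the diagonal
entries of $E$ and $B$, this reads
$$
(LH)_{ij}=(b_ie_j+e_ib_j)H_{ji}-(e_i^2+e_j^2)H_{ij}.
$$
So $L$ acts separately, and symmetrically, on each pair of entries
$H_{ij},H_{ji}$. It acts as $0$ if $i,j\notin I$, and as
$-(\sigma_i^2+\sigma_j^2)$ if $i,j\in I$. If $i\in I$ and $j\notin I$,
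its eigenvalues are $\sigma_i(\pm\sigma_j-\sigma_i)$ for $j\le n$, and
$-\sigma_i^2$ for $j>n$. These are nonzero, and one of them is positive
exactly when $j<i$.
\end{proof}

Next we choose coordinates near $E$ in which the rank is visible. Split
$X$ into blocks, with $X_{11}$ occupying the rows and columns in $I$.
Let $Y\in\cY$ be the Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$,
let $Z$ be the component of $X-E$ in $\cZ$, and put $W:=Y+Z$. (If $r=0$
then $Y=X$ and $Z=0$.) The map $X\mapsto W$ sends $E$ to $0$ and its
derivative there is the identity. So it is a smooth change of
coordinates near $E$, and
$$
\rank X=r+\rank Y .
$$
Where $Z=0$ we have $X=E+Y$ and $F_A(E+Y)=F_B(Y)\in\cY$. Thus in the new
coordinates the vector field equals $F_B$ on $\cY$ and has derivative
$L$ at $0$. By the mean value theorem, (*) becomes
\begin{equation}\label{local}
Y'=F_B(Y)+O(\|Z\|),\qquad Z'=LZ+O(\|W\|\,\|Z\|).
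\end{equation}

\section{Properties of the convergent solutions}

We keep $E$ fixed. Choose $\lambda>0$ no larger than the absolute value
of any nonzero eigenvalue of $L$. Let $P$ be the orthogonal projection
onto the sum of the negative eigenspaces of $L$, and put
$$
q(H):=\|H\|^2-2\|PH\|^2 .
$$
The map $\Id-2P$ is an isometry, and the eigenvalues of $(\Id-2P)L$ are
the absolute values of those of $L$. Hence any curve $H(t)$ with
$\|H'-LH\|\le\varepsilon\|H\|$ satisfies
\begin{equation}\label{cone}
q(H)'=2\langle H-2PH,H'\rangle
\ge 2\lambda\|H_{\cZ}\|^2-2\varepsilon\|H\|^2,
\end{equation}
where $H_{\cZ}$ is the component of $H$ in $\cZ$.

A solution of rank $k$ can converge to $E$ only if $\ell:=k-r\ge0$, so
we assume this. Let $\cN$ be the set of symmetric negative semidefinite
matrices in $\cY$ with rank at most $\ell$ and norm at most $1$.

\begin{prop}\label{approach}{\bf Approach to the negative semidefinite
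matrices.}
If a solution of rank $k$ converges to $E$, then
$\dist(W(t),\cN)=O(e^{-\lambda t/4})$.
\end{prop}

\begin{proof}
All the estimates are for large $t$, and their constants may depend on
the solution.

\smallskip
\claim $\|Z\|=O(e^{-\lambda t/2})$.

By \eqref{local} we may apply \eqref{cone} to $Z$ with
$\varepsilon=\lambda/2$. This gives
$q(Z)'\ge\lambda\|Z\|^2\ge\lambda|q(Z)|$. So $q(Z)$ rises to its limit
$0$, and $|q(Z)|=O(e^{-\lambda t})$. Since $\|Z'\|\le C\|Z\|$ for some
constant $C$,
$$
\|Z(t)\|^2\le 2C\int_t^\infty\|Z\|^2\le\frac{2C}{\lambda}\,|q(Z(t))| .
$$

\claim $\int^\infty\|Y\|^2\,dt<\infty$.

At each time take a singular value decomposition
$Y=\sum_{i=1}^{\ell}s_iu_iv_i^T$. (We never differentiate its factors.)
Then
\begin{equation}\label{svd}
F_B(Y)=\sum_i s_i^2\bigl(Bv_iv_i^T+u_iu_i^TB-2s_iu_iv_i^T\bigr).
\end{equation}
Each $v_i$ is supported in $\{1,\dots,n\}\setminus I$, so
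$v_i^TBv_i\ge\sigma_n$. Taking traces, we get
$$
(\Trace Y)'\ge(\sigma_n-2\|Y\|)\,\|Y\|^2-O(e^{-\lambda t/2}).
$$
Since $Y\to0$, the claim follows by integration.

\smallskip
\claim The function
$\varphi:=\Trace Y+\sum_i s_i=\frac12\sum_i s_i\|u_i+v_i\|^2$ is
$O(e^{-\lambda t/2})$.

Put $Q:=\sum_i u_iv_i^T$. The function $\varphi$ is locally Lipschitz,
and $\varphi'=\langle\Id+Q,Y'\rangle$ almost everywhere (see the
appendix). Since $Qv_i=u_i$ and $Q^Tu_i=v_i$, formula \eqref{svd} gives
the key identity
$$
\langle\Id+Q,F_B(Y)\rangle
=\sum_i s_i^2\,(u_i+v_i)^TB(u_i+v_i)-\sum_i s_i^3\,\|u_i+v_i\|^2 .
$$
The first sum is nonnegative and the second is at most
$2\|Y\|^2\varphi$. Hence
$$
\varphi'\ge-2\|Y\|^2\varphi-O(e^{-\lambda t/2}).
$$
Fix a large time $t_0$. By the second claim the integrating factor
$w:=\exp(2\int_{t_0}^t\|Y\|^2)\ge1$ is bounded. So
$(w\varphi)'\ge-O(e^{-\lambda t/2})$ and $w\varphi\to0$. Integration
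from $t$ to $\infty$ proves the claim.

\smallskip
To finish, note that $Y_0:=-\sum_i s_iv_iv_i^T$ lies in $\cN$, and
$$
\|W-Y_0\|^2=\|Z\|^2+\sum_i s_i^2\|u_i+v_i\|^2
\le\|Z\|^2+2\|Y\|\varphi=O(e^{-\lambda t/2}).
$$
\end{proof}

\begin{prop}\label{null}{\bf Null basins.}
Put
$$
\kappa:=p+\ell(m-k)+\tfrac12\ell(\ell-1).
$$
If $\kappa>0$, then the initial values in $\Rank(k)$ whose solutions
converge to $E$ form a null set.
\end{prop}

\begin{proof}
We first count dimensions. After deleting the rows and columns outside
$\{1,\dots,n\}\setminus I$, we can write each element of $\cN$ as
$-TT^T$ with $T$ of size $(n-r)\times\ell$. By the QR factorization of
$T^T$ we may take $T$ to vanish above its diagonal. So $\cN$ is a
Lipschitz image of a bounded subset of $\real^\nu$, where
$\nu:=\ell(n-r)-\frac12\ell(\ell-1)$. The range of $P$ has dimension
$\mu:=r(m+n-r)-p$. Since $d=r(m+n-r)+\ell(n-r)+\ell(m-k)$, we have
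$$
\mu+\nu=d-\kappa .
$$

Put $\varepsilon:=\lambda/(8d)$. Choose a small closed ball about $W=0$
on which the vector field differs from $L$ by an $\varepsilon$-Lipschitz
map. Let $S$ be the set of initial values $W(0)$ of those solutions of
rank $k$ which, for all $t\ge0$, stay in this ball and satisfy
$\dist(W(t),\cN)\le e^{-\lambda t/4}$. By Proposition~\ref{approach},
every solution of rank $k$ that converges to $E$ lies in $S$ at all
large integer times. The time-$j$ map of the flow is a diffeomorphism of
$\Rank(k)$ onto an open subset, so it pulls null sets back to null sets.
It therefore suffices to show that $S$ is null.

Let $H(t)$ be the difference of two solutions $W(t)$ that start in $S$.
By \eqref{cone},
$$
q(H)'\ge2\lambda\|PH\|^2-2\varepsilon\bigl(q(H)+2\|PH\|^2\bigr)
\ge-2\varepsilon\,q(H).
$$
Thus $q(H(0))\le e^{2\varepsilon t}q(H(t))$, and so
\begin{equation}\label{two}
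\|H(0)\|^2\le2\|PH(0)\|^2+e^{2\varepsilon t}\|H(t)\|^2 .
\end{equation}

Fix $t$ and put $\delta:=e^{-\lambda t/4}$. For $W(0)\in S$, the point
$PW(0)$ lies in a fixed $\mu$-dimensional ball, and $W(t)$ lies within
$\delta$ of $\cN$. So the pairs $(PW(0),W(t))$ can be covered by
$O(\delta^{-\mu-\nu})$ sets of diameter $O(\delta)$, with constants
independent of $t$. By \eqref{two}, $S$ is then covered by
$O(\delta^{\kappa-d})$ sets of diameter $O(\delta e^{\varepsilon t})$.
Since $\kappa\ge1$, the $d$th powers of these diameters add up to
$$
O(\delta^{\kappa}e^{d\varepsilon t})=O(e^{-\lambda t/8}).
$$
Letting $t\to\infty$, we see that $S$ is null.
\end{proof}

We now come to the main result.

\begin{prop}\label{main}{\bf Stability and almost global convergence.}
Let $A$ have distinct positive singular values, and let
$1\le k\le\min(m,n)$.
\begin{itemize}
\item[(i)] Equation (*) preserves $\Rank(k)$, has $f_A$ as a Lyapunov
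function and has finitely many equilibria. Every solution converges to
one of them.
\item[(ii)] On $\Rank(k)$, the equilibrium $A_k$ is asymptotically
stable and every other equilibrium is unstable.
\item[(iii)] Unless $k=m=n$, almost every solution in $\Rank(k)$
converges to $A_k$.
\item[(iv)] If $k=m=n$, then almost every solution with $\det(A^TX)>0$
converges to $A_n=A$, and almost every solution with $\det(A^TX)<0$
converges to $A_{n-1}$.
\item[(v)] The matrix $A_k$ is the global minimizer of $f_A$ on
$\Rank(k)$, and there is no other local minimizer.
\end{itemize}
\end{prop}

\begin{proof}
(i) This is Proposition~\ref{conv}.

(ii) Near an equilibrium of rank $k$, the manifold $\Rank(k)$ is given
by $Y=0$, so its tangent space is $\cZ$. By Proposition~\ref{lin}, the
eigenvalues of $L$ on $\cZ$ are all negative if $E=A_k$, and otherwise
one of them is positive.

(iii) The three terms of $\kappa$ are nonnegative. If $k<m$, then
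$\kappa=0$ forces $p=\ell=0$, that is, $E=A_k$. By
Proposition~\ref{null}, each of the finitely many other equilibria
attracts only a null set.

(iv) Here $\kappa=0$ only for $E=A$ and $E=A_{n-1}$, so almost every
solution converges to one of these two. The sign of $\det(A^TX)$ is that
of $\det X$, and it is constant along solutions. A solution with
$\det X<0$ cannot converge to $A$. Suppose that one with $\det X>0$
converges to $A_{n-1}$. For large $t$ its Schur complement is the
positive number $\det X/\det X_{11}$, so $\det X=O(e^{-\lambda t/4})$ by
Proposition~\ref{approach}. This is impossible, because
$(\log\det X)'=2\langle A-X,X\rangle\to0$.

(v) If $k=m=n$, then $f_A(A_k)=0$. Otherwise (iii) and descent give
$f_A\ge f_A(A_k)$ on a dense subset of $\Rank(k)$, hence on all of it.
So $A_k$ is a global minimizer. By strict descent every local minimizer
is an equilibrium. Hence there are finitely many local minimizers, and
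so each is strict. A strict local minimizer of a Lyapunov function is
stable, so by (ii) it is $A_k$.
\end{proof}

\remarkr Part (v) contains Proposition~\ref{EY}. By continuity in the
$\sigma_i$, the inequality $\|A-X\|\ge\|A-A_k\|$ for $X\in\Rank(k)$
extends to matrices $A$ with repeated or zero singular values.

\smallskip
\example Take $m=4$, $n=3$ and $k=2$, the sizes used as an illustration
in Driessel(2007). Then $d=10$, and seven equilibria have rank at most
$2$:
$$
\begin{array}{c|ccccccc}
I&\{1,2\}&\{1,3\}&\{2,3\}&\{1\}&\{2\}&\{3\}&\emptyset\\ \hline
p&0&1&2&0&1&2&0\\
\ell&0&0&0&1&1&1&2\\
\kappa&0&1&2&2&3&4&5
\end{array}
$$
The linearization detects no instability at $A_1$ or at $0$, but
$\kappa$ is positive at both. At $E=0$ we can see the basin exactly.
There $Y=X$ and $Z=0$ at all times, so the proof of
Proposition~\ref{approach} gives $\varphi\equiv0$. Hence a solution that
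tends to $0$ is symmetric and negative semidefinite. Conversely, a
solution that starts that way stays symmetric and keeps its rank, so it
stays negative semidefinite, and its only possible limit is $0$. The
negative semidefinite $3\times3$ matrices of rank $2$ form a manifold of
dimension $5=d-\kappa$.

\section{Acknowledgements}

Several ingredients are borrowed. The descent identity, the
factorization $X=GX(0)H$, the list of equilibria and the entrywise
formula for $L$ all appear in Driessel(2007), which builds on Helmke and
Moore(1994) and Helmke and Shayman(1995). The Schur complement chart is
standard. Inequality \eqref{cone} is a form of the classical cone
estimate behind stable manifold theory; see Shub(1987). The reduction to
a local set by pulling back along integer times is the usual one; see
Lee, Simchowitz, Jordan and Recht(2016). Sums of left and right factors,
like our $u_i+v_i$, are a familiar device in matrix factorization; see,
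for example, Ye and Du(2021). The fact in the appendix is well known;
see Watson(1992). What we have not seen elsewhere is the near
monotonicity of $\varphi$ for (*) and the dimension count based on it.

\section{Appendix: The Nuclear Norm}

The {\bf nuclear norm} $\|Y\|_*$ is the sum of the singular values
of $Y$.

\begin{prop}{\bf Derivative of the nuclear norm.}
Let $Y(t)$ be a smooth curve of matrices. Then $\|Y(t)\|_*$ is locally
Lipschitz. At each time $t$ where it is differentiable, its derivative
is $\langle Q,Y'(t)\rangle$, where $Y(t)=\sum_i s_iu_iv_i^T$ is a
singular value decomposition and $Q:=\sum_i u_iv_i^T$.
\end{prop}

\begin{proof}
If $R$ has operator norm at most $1$, then
$\langle R,Y\rangle=\sum_i s_i\,u_i^TRv_i\le\|Y\|_*$, with equality for
$R=Q$. So the nuclear norm is the maximum of a bounded family of linear
functions, and hence is Lipschitz. With $Q$ fixed at time $t$, the
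function $\tau\mapsto\|Y(\tau)\|_*-\langle Q,Y(\tau)\rangle$ is
nonnegative and vanishes at $\tau=t$. Its derivative there, if it
exists, is zero.
\end{proof}

\section{References}

\begin{itemize}

\item
Achour, E.M., Hryniewicz, U.L. and Westdickenberg, M. (2025)
{\it Avoidance of non-strict saddle points by blow-up},
arXiv:2511.23268.
\smallskip

\item
Bah, B., Rauhut, H., Terstiege, U. and Westdickenberg, M. (2022)
{\it Learning deep linear neural networks: Riemannian gradient flows and
convergence to global minimizers},
Information and Inference 11, 307-353; arXiv:1910.05505.
\smallskip

\item
Driessel, K.R. (2007)
{\it A globally convergent flow for computing the best low rank
approximation of a matrix},
arXiv:math/0702621.
\smallskip

\item
Eckart, C. and Young, G. (1936)
{\it The approximation of one matrix by another of lower rank},
Psychometrika 1, 211-218.
\smallskip

\item
Feppon, F. and Lermusiaux, P.F.J. (2018)
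{\it A geometric approach to dynamical model order reduction},
SIAM J. Matrix Anal. Appl. 39, 510-538; arXiv:1705.08521.
\smallskip

\item
Helmke, U. and Moore, J.B. (1994)
{\it Optimization and Dynamical Systems},
Springer.
\smallskip

\item
Helmke, U., Prechtel, M. and Shayman, M.A. (1993)
{\it Riccati-like flows and matrix approximations},
Kybernetika 29, 563-582.
\smallskip

\item
Helmke, U. and Shayman, M.A. (1995)
{\it Critical points of matrix least squares distance functions},
Lin. Alg. Appl. 215, 1-19.
\smallskip

\item
Hirsch, M.W. and Smale, S. (1974)
{\it Differential Equations, Dynamical Systems, and Linear Algebra},
Academic Press.
\smallskip

\item
Hou, T.Y., Li, Z. and Zhang, Z. (2021)
{\it Asymptotic escape of spurious critical points on the low-rank
matrix manifold},
arXiv:2107.09207.
\smallskip

\item
Lee, J.D., Simchowitz, M., Jordan, M.I. and Recht, B. (2016)
{\it Gradient descent converges to minimizers},
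arXiv:1602.04915.
\smallskip

\item
Shub, M. (1987)
{\it Global Stability of Dynamical Systems},
Springer.
\smallskip

\item
Watson, G.A. (1992)
{\it Characterization of the subdifferential of some matrix norms},
Lin. Alg. Appl. 170, 33-45.
\smallskip

\item
Ye, T. and Du, S.S. (2021)
{\it Global convergence of gradient descent for asymmetric low-rank
matrix factorization},
Advances in Neural Information Processing Systems 34.

\end{itemize}

\end{document}
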